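# On the inverse eigenvalue problem for real Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix, but the bounds of Beckermann and Townsend show that Hankel matrices are far more restricted. We ask which lists $\lambda_1,\dots,\lambda_n\in[-1,1]$ are spectra of real $n\times n$ Hankel matrices. The answer is governed by a weighted supremum $\Delta$ of $\prod_j|(\zeta+\lambda_j)/(\zeta-\lambda_j)|$. Every Hankel spectrum has $\Delta\le 9n^2$. Conversely, with $L=\epsilon^{-1}\log 2n$ and an absolute constant $C$, every list with $\Delta\le n/L^C$ is within $C\epsilon$ of a Hankel spectrum. If $\epsilon n$ entries have modulus at most $\epsilon$, then $\Delta\le n^2/L^C$ suffices. Without that assumption the exponent $1$ cannot be increased. Finally, a list made of arbitrary pairs $\pm\mu$, and of numbers whose moduli are at least $\delta$ apart from each other and from zero, is exactly a Hankel spectrum when $n\ge(\Delta/\delta)^C$.

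## 1. Introduction

Displacement structure can severely restrict a spectrum. Beckermann and Townsend [2] proved that a real $n\times n$ positive definite Hankel matrix $H=(h_{j+k})$ has only $\mathcal O(\log n\log(1/\epsilon))$ eigenvalues above $\epsilon\|H\|_2$. They also noted that nothing of this kind holds without positivity, as the exchange matrix $J$ shows. In this paper we find a restriction that holds for all real Hankel matrices, and we determine how close it comes to being the only one.

We call a list $\Lambda=(\lambda_1,\dots,\lambda_n)$ a *Hankel spectrum* if it is the list of all eigenvalues of a real $n\times n$ Hankel matrix. We assume that $n\ge2$ and scale $\Lambda$ to lie in $[-1,1]$. Its *imbalance* is

$$
\Delta(\Lambda)=\sup_{x\in\mathbb R,\ 0<y\le1}y^2\,|f_\Lambda(x+iy)|,\qquad f_\Lambda(\zeta)=\prod_{j=1}^n\frac{\zeta+\lambda_j}{\zeta-\lambda_j}.
$$

We always have $\Delta\ge1$. Zeros and pairs $\pm\mu$ do not affect $\Delta$, so it measures how far a list is from being symmetric. Two lists are *within $\epsilon$* if, after sorting, corresponding entries differ by at most $\epsilon$. Throughout, $C$ denotes absolute constants.

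**Theorem 1.1.** *Let $\Lambda$ be a list of $n$ numbers in $[-1,1]$, let $0<\epsilon\le1/4$, and set $L=\epsilon^{-1}\log 2n$.*

*(a) If $\Lambda$ is a Hankel spectrum, then $\Delta(\Lambda)\le9n^2$.*

*(b) If $\Delta(\Lambda)\le n/L^C$, then $\Lambda$ is within $C\epsilon$ of a Hankel spectrum.*

*(c) If at least $\epsilon n$ entries lie in $[-\epsilon,\epsilon]$, then (b) holds under the weaker assumption $\Delta(\Lambda)\le n^2/L^C$.*

*(d) For every $\gamma>0$ there is an $\epsilon_0>0$ such that, for all large $n$, some list with $\Delta\le n^{1+\gamma}$ is not within $\epsilon_0$ of any Hankel spectrum.*

Thus there are two thresholds, $n$ and $n^2$, and between them the answer depends on the symmetric part of the list.

Some error in (b) is unavoidable, because shrinking any list of distinct numbers drives $\Delta$ to $1$. However, no error is needed when the unpaired entries are separated. For $0<\delta\le1/2$, call a list in $[-1,1]$ *$\delta$-separated* if its moduli are at least $\delta$ and differ pairwise by at least $\delta$.

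**Theorem 1.2.** *Let $\Lambda=\Lambda_0\cup M\cup(-M)$ have $n$ entries, where $\Lambda_0$ is $\delta$-separated and $M$ is any list in $[-1,1]$. If $n\ge(\Delta(\Lambda_0)/\delta)^C$, then $\Lambda$ is a Hankel spectrum.*

The entries of $M$ may repeat, vanish, or coincide with entries of $\Lambda_0$. Table 1 collects the results.

| Lists | Imbalance | Conclusion | Ref. |
|---|---|---|---|
| All | $\Delta>9n^2$ | not a Hankel spectrum | Sec. 2 |
| Pairs and a $\delta$-separated part | $\Delta\le\delta n^{1/C}$ | a Hankel spectrum | Sec. 4 |
| All | $\Delta\le n/L^C$ | within $C\epsilon$ of one | Sec. 5 |
| With $\epsilon n$ entries in $[-\epsilon,\epsilon]$ | $\Delta\le n^2/L^C$ | within $C\epsilon$ of one | Sec. 5 |
| Certain lists near $\pm1$ | $\Delta\le n^{1+\gamma}$ | not within $\epsilon_0$ of one | Sec. 6 |

*Table 1. Results for lists of $n$ numbers in $[-1,1]$.*

For symmetric Toeplitz matrices the inverse eigenvalue problem was solved by Landau [7]. Multiplying his matrices by $J$ shows that a list is a Hankel spectrum if its signs alternate in order of decreasing modulus. For positive lists, necessary conditions appear in [1, 2], and lower bounds on the worst-case numerical rank appear in [6].

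Much more is known for infinite Hankel matrices. Megretskii, Peller, and Treil [8] characterized the bounded self-adjoint ones up to unitary equivalence. In particular, the multiplicities of eigenvalues $\lambda$ and $-\lambda$ differ by at most one. Spectral data that determine the operator are given in [3, 11], and an asymptotic symmetry of the spectrum is proved in [12]. Truncating these operators produces additional small eigenvalues and gives no control of the order. The main difficulty here is that all $n$ eigenvalues of an $n\times n$ matrix are prescribed.

Section 2 proves the necessary condition. Section 3 gives a resolvent bound for certain Cauchy matrices. We use it for the exact construction in Section 4 and for the approximate one in Section 5. Section 6 identifies a second obstruction and proves Theorem 1.1(d).

## 2. The eigenvalues of Hankel matrices and displacement structure

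For $|\varsigma|=1$, define the unitary matrix $Q=Q_\varsigma$ by $Qe_j=e_{j+1}$ for $j<n$ and $Qe_n=\varsigma e_1$. A real symmetric matrix $H$ is Hankel if and only if $QH-HQ^*$ vanishes outside its first row and column. If $I+Q$ is invertible, then $B=(I-Q)(I+Q)^{-1}$ is skew-Hermitian and

$$
(I+Q)(BH+HB)(I+Q^*)=-2(QH-HQ^*).\tag{2.1}
$$

The method of [2] applies a rational function to the coefficient $B$. We apply one to $H$ instead. The symmetric roles of the two matrices in such an equation are also exploited in [11].

**Theorem 2.1.** *If $\Lambda$ is a Hankel spectrum and $\zeta\notin\mathbb R$, then*

$$
|f_\Lambda(\zeta)|\le n^2\max_j\left|\frac{\zeta+\lambda_j}{\zeta-\lambda_j}\right|^2 .
$$

*Proof.* Take $\varsigma=i$. Both $B$ and $B^{-1}$ then have the singular values $\cot\frac{(2j-1)\pi}{4n}$, $1\le j\le n$. Let $F=(\zeta+H)(\zeta-H)^{-1}$. By (2.1),

$$
FB-BF^{-1}=2\zeta(\zeta-H)^{-1}(BH+HB)(\zeta+H)^{-1}
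$$

has rank at most two. Hence all but two eigenvalues of $Y=B^{-1}FBF$ equal $1$. The product inequalities of Weyl and Horn [5, Sec. 3.3] give

$$
|f_\Lambda(\zeta)|^2=|\det Y|\le\sigma_1(Y)\sigma_2(Y)\le\|F\|^4\left(\cot\tfrac{\pi}{4n}\cot\tfrac{3\pi}{4n}\right)^2\le n^4\|F\|^4.\qquad\square
$$

For $\Lambda\subset[-1,1]$ and $0<y\le1$, each factor of $f_\Lambda(x+iy)$ has modulus at most $3/y$. This proves Theorem 1.1(a).

If $H$ is positive semidefinite, take $\zeta=te^{i\pi/4}$. Every factor then has modulus in $[1,1+\sqrt2]$, and each eigenvalue in $[t/2,t]$ contributes at least $1.8$. So there are only $\mathcal O(\log n)$ such eigenvalues, which recovers the order of the numerical rank in [2].

## 3. Cauchy matrices with a bounded resolvent

Let $\Lambda_0=(\lambda_1,\dots,\lambda_r)$ be $\delta$-separated, so that $r\le1/\delta$. Set $D=\operatorname{diag}(\lambda_j)$ and

$$
p_j=\prod_{k\ne j}\left|\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\right|,\qquad \Pi(\Lambda_0)=\max(1,p_1,\dots,p_r).
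$$

Evaluating $f_{\Lambda_0}$ at $\lambda_j+i\delta$ and using $\prod_{k\ge1}(1+k^{-2})<4$, we find that

$$
\Pi(\Lambda_0)\le4\delta^{-2}\Delta(\Lambda_0).\tag{3.1}
$$

For $c\in\mathbb R^r$ define $G=G(c)$ by

$$
G_{jk}=\frac{2\lambda_jc_jc_k}{\lambda_j+\lambda_k},\qquad\text{so that}\qquad G+G^T=2cc^T,\quad GD=DG^T.\tag{3.2}
$$

Up to scaling, this is the state matrix in Ober's balanced canonical form [10], which also underlies [8]. We need to keep its eigenvalues away from the imaginary axis. To do so we choose $c$ at random and average over two coordinates at a time, an idea borrowed from Minami [9].

**Theorem 3.1.** *There is a $c$ with $1\le c_j^2\le2$ such that the eigenvalues of $G(c)$ have positive real part and*

$$
\|G\|\le\delta^{-C},\qquad \sup_{\omega\in\mathbb R}\|(i\omega+G)^{-1}\|\le\delta^{-C}\,\Pi(\Lambda_0)^2 .
$$

*Proof.* The bound on $\|G\|$ is immediate. Call $F$ *admissible* if $FD=DF^T$ and $F+F^*=yy^*$ for some vector $y$. Inverses of admissible matrices are admissible, and so are principal submatrices, for the corresponding sublist.

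Let $G_0=G((1,\dots,1))$. For real $\xi$, the matrix $F=G_0+i\operatorname{diag}(\xi)$ is admissible. It is also invertible. Indeed, $Fx=0$ implies $\sum_jx_j=0$ and $F^*x=0$, and hence $FD\bar x=0$. So $\ker F$ is invariant under $D^2$. If it were nonzero it would contain a coordinate vector, contradicting $\sum_jx_j=0$.

Let $R(\omega)=(i\omega+G)^{-1}$. With $\xi_j=\omega/c_j^2$ we have $R_{jk}=(F^{-1})_{jk}/(c_jc_k)$. In particular, the eigenvalues of $G$ have positive real part.

Fix $j\ne k$, and let $\Gamma$ be the inverse of the principal submatrix of $F^{-1}$ indexed by $j,k$. It is an admissible Schur complement of $F$, and $\xi_j,\xi_k$ only shift the imaginary parts of its diagonal. Put $w=\Gamma_{12}\Gamma_{21}$ and $\tau=|\log|\lambda_j/\lambda_k||\ge\delta$. Since $\det(\Gamma+\Gamma^*)=0$,

$$
2\operatorname{Re}\Gamma_{11}\operatorname{Re}\Gamma_{22}=|w|\cosh\tau+\operatorname{Re}w .
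$$

If $w\ne0$, then $z=w/(\operatorname{Re}\Gamma_{11}\operatorname{Re}\Gamma_{22})$ satisfies $2-\operatorname{Re}z=|z|\cosh\tau$. Therefore

$$
\begin{aligned}
\iint_{\mathbb R^2}|(F^{-1})_{jk}(F^{-1})_{kj}|\,d\xi_jd\xi_k&=\iint_{\mathbb R^2}\frac{|z|\,da\,db}{|(1+ia)(1+ib)-z|^2}\\
&=\int_{\mathbb R}\frac{\pi|z|\,da}{a^2-a\operatorname{Im}z+1-\operatorname{Re}z}=\frac{2\pi^2}{\sinh\tau}.
\end{aligned}
$$

If $w=0$, the integral vanishes.

Now let the $c_j^{-2}$ be independent and uniform on $[1/2,1]$, and let $\omega>0$. Then $\mathbb E|R_{jk}R_{kj}|\le8\pi^2/(\delta\omega^2)$, and admissibility gives $|R_{jk}|^2\le|R_{jk}R_{kj}|/\delta$. The diagonal of the identity $R-\bar R=-2i\omega R\bar R$ gives

$$
|R_{jj}|^2\le\omega^{-2}+2\sum_{k\ne j}|R_{jk}R_{kj}|.
$$

Hence $\mathbb E\|R(\omega)\|^2\le\delta^{-C}\omega^{-2}$.

By Cauchy's determinant formula, $R(0)_{jj}=p_j^2/c_j^2$. As $R(0)$ is real and admissible, $(1+\lambda_k/\lambda_j)R(0)_{jk}=y_j\bar y_k$. It follows that $\|R(0)\|\le K_0:=2r\Pi^2/\delta$, and so $\|R(\omega)\|\le2K_0$ for $|\omega|\le\omega_0:=1/(2K_0)$. Finally, $R'=-iR^2$ and $R(-\omega)=\overline{R(\omega)}$ give

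$$
\mathbb E\sup_{|\omega|\ge\omega_0}\|R(\omega)\|\le\int_{\omega_0}^\infty\mathbb E\|R(\omega)\|^2\,d\omega\le\delta^{-C}K_0.\qquad\square
$$

A resolvent bound controls the powers of the Cayley transform.

**Lemma 3.2.** *Suppose that the eigenvalues of $G$ have positive real part, $\|G\|\le\gamma\le1/2$, and $\|(i\omega+G)^{-1}\|\le K$ for real $\omega$. Then $T=(I-G)(I+G)^{-1}$ satisfies $\|T^N\|\le CK\gamma\,e^{-N/(4K)}$.*

*Proof.* Apply Cauchy's formula on the boundary of $\{|s|\le2\gamma,\ \operatorname{Re}s\ge1/(2K)\}$. There $\|(s-G)^{-1}\|\le2K$ and $|(1-s)/(1+s)|^2\le1-\operatorname{Re}s$. $\square$

## 4. Hankel matrices with exactly prescribed eigenvalues

In this section we prove Theorem 1.2. We build a matrix that has the right spectrum by design, and then adjust its eigenvectors until it is Hankel. This avoids any need for gaps between the entries of $M$.

Take $\varsigma=(-1)^{n-1}$, so that $B$ is real and skew-symmetric, and set $u=2(I+Q)^{-1}e_1$. By (2.1), a real symmetric $H$ is Hankel if

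$$
BH+HB=uv^T-vu^T\quad\text{for some }v.\tag{4.1}
$$

The eigenvalues of $B$ are $i\tan\vartheta_l$, where $\vartheta_l=\pi l/n$ and $l=-\frac{n-1}2,\dots,\frac{n-1}2$. We write $X(l)$ for row $l$ of $X$ in an orthonormal eigenbasis of $B$, with phases chosen so that $u(l)=1/(\sqrt n\cos\vartheta_l)$. From $e_1^T(I-zQ)^{-1}e_1=1/(1-\varsigma z^n)$ we obtain

$$
\chi(s):=u^T(s+B)^{-1}u=\frac{1+\varsigma z^n}{1-\varsigma z^n},\qquad z=\frac{1-s}{1+s}.\tag{4.2}
$$

In particular, $s\|(s+B)^{-1}u\|^2=\chi(s)\le3$ for $1/n\le s\le1$.

Let $\hat c$ be the vector of Theorem 3.1. By (3.1), we can choose a large $\kappa=(\Delta/\delta)^C$ that bounds $r$, $1/\delta$, $\|\hat c\|$, $\|G(\hat c)\|$, and the resolvent of $G(\hat c)$ on the imaginary axis. We write $X\lesssim Y$ for $X\le\kappa^CY$. The hypothesis on $n$ lets us assume that each quantity shown below to be $\lesssim n^{-1/6}$ is less than $\kappa^{-10}$. Set

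$$
\eta=\kappa^2/n,\qquad c=\sqrt\eta\,\hat c,\qquad s=n^{-2/3},\qquad h=n^{-2}.
$$

### 4.1. A nonlinear Sylvester equation

Let $M=(\mu_1,\dots,\mu_m)$, where $2m=n-r$. At most one $|\lambda_j|$ is closer than $\delta/2$ to a given $|\mu_k|$. So we can choose the signs of the $\mu_k$ to make $|\lambda_j+\mu_k|\ge\delta/2$ for all $j,k$.

By the pigeonhole principle, $k_0=\lceil3n^{1/3}\rceil$ of the $\mu_k$ lie in an interval of length $Cs$. Number these first, and put

$$
\gamma_{jk}=\frac{\mu_1-\mu_k}{\lambda_j+\mu_k},\qquad\gamma_{j0}=0,\qquad w=(D+\mu_1)c .
$$

For $a\in\mathbb R^r$ define

$$
A(a)_{jk}=\frac{a_jw_k-w_ja_k}{\lambda_j+\lambda_k},\qquad G_a=ac^T-A(a).
$$

Note that $G_c=G(c)=\eta\,G(\hat c)$.

Given $\Phi\in\mathbb R^{n\times r}$ of rank $r$, let $V$ be its range and let $P$ be the orthogonal projection onto $V^\perp$. Put $B'=PB|_{V^\perp}$. Its eigenvalues are $\pm i\omega_k$ with $0\le\omega_1\le\dots\le\omega_m$. Let $\rho$ be the spectral measure of $iB'$ for the vector $Pu$. With $N(y)=\#\{k:\omega_k\le y\}$, define

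$$
g_j(\omega)=\frac1h\int_{|\omega|}^{|\omega|+h}\gamma_{j,N(y)}\,dy .
$$

Interlacing gives $2N(y)\le ny+1+r$, so $N(3s)\le k_0$. Thus

$$
|g_j(\omega)|\lesssim1\ \text{ for all }\omega,\qquad|g_j(\omega)|\lesssim s\ \text{ for }|\omega|\le2s.\tag{4.3}
$$

Let $Z$ be the matrix with columns $c_j\,g_j(iB')Pu$. It is real, it depends continuously on $\Phi$, and $\Phi^TZ=0$. We shall solve

$$
B\Phi+\Phi G_a=uc^T+Z,\qquad\Phi^Tu=a.\tag{4.4}
$$

**Lemma 4.1.** *Suppose that (4.4) holds and the eigenvalues of $G_a$ have positive real part. Then $\Phi^T\Phi=I$. If also $\omega_{k+1}-\omega_k>h$ for all $k$, then $\Lambda$ is a Hankel spectrum.*

*Proof.* With $W=\Phi^T\Phi$ we have $\Phi^TB\Phi+WG_a=ac^T$. Taking symmetric parts gives $WG_a+G_a^TW=G_a+G_a^T$. Hence $W=I$ and $\Phi^TB\Phi=A(a)$.

Split $V^\perp$ into the $B'$-invariant planes $V_k$ belonging to $\omega_k$. Let $u_k$ be the component of $u$ in $V_k$, and let $J_k$ be a reflection of $V_k$ that fixes $u_k$, extended by zero. Then

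$$
H=\Phi D\Phi^T+\sum_k\mu_kJ_k
$$

has spectrum $\Lambda$. We check (4.1) blockwise, with $v=\Phi w$.

On $V\times V$ it is the definition of $A(a)$. On $V^\perp\times V^\perp$ both sides vanish, because a reflection of a plane anticommutes with every skew map of that plane. For the mixed block, the gap assumption gives $g_j(\omega_k)=\gamma_{jk}$. So the component of $B\Phi e_j$ in $V_k$ is

$$
c_j(1+\gamma_{jk})u_k=\frac{w_j}{\lambda_j+\mu_k}\,u_k .
$$

Hence $P(BH+HB)\Phi e_j=w_jPu$, as required. $\square$

If $r=0$, the same $H$ satisfies $BH+HB=0$ and nothing more is needed.

### 4.2. Existence of a solution

**Lemma 4.2.** *Equation (4.4) has a solution for which the eigenvalues of $G_a$ have positive real part, $\Phi=\Phi_a+E$, and*

$$
\|\Phi_a(l)\|\lesssim\frac1{1+|l|},\qquad\|E\|_F\lesssim n^{-1/6},\qquad\int\frac{s\,d\rho(\omega)}{s^2+\omega^2}\le27.\tag{4.5}
$$

*Proof.* Let $\Omega$ be the set of real pairs $(E,b)$ with $\|E\|_F\le1/10$ and $\|b\|\le\kappa^{-5}\sqrt\eta$, and put $a=c+b$.

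*The linear equation.* We have $\|G_a-G_c\|\le C\kappa^{-3}\eta$. So the eigenvalues of $G_a$ have positive real part, $\|G_a\|\le2\kappa\eta$, and $\|(i\omega+G_a)^{-1}\|\le2\kappa/\eta$. It follows that

$$
\|(i\omega+G_a)^{-1}\|\lesssim\frac1{|\eta+i\omega|},\qquad\int_{\mathbb R}\|(i\omega+G_a)^{-1}\|^2d\omega\le\frac{C\kappa^3}\eta.\tag{4.6}
$$

The map $\mathcal SX=BX+XG_a$ has the inverse $(\mathcal S^{-1}Y)(l)=Y(l)(i\tan\vartheta_l+G_a)^{-1}$. By (4.6) and $\chi(\eta)\le3$,

$$
\|\mathcal S^{-1}Y\|_F\lesssim\eta^{-1}\|Y\|_F,\qquad\|u^T\mathcal S^{-1}Y\|\lesssim\eta^{-1/2}\|Y\|_F.\tag{4.7}
$$

Let $\Phi_a=\mathcal S^{-1}(uc^T)$. The first bound in (4.5) follows from (4.6). Moreover $u^T\Phi_a=c^T\chi(G_a)$, and (4.2) and Lemma 3.2 give $\|\chi(G_a)-I\|\le C\kappa^2e^{-\kappa/8}$. Thus

$$
\|\Phi_a^Tu-c\|\le\kappa^{-6}\sqrt\eta.\tag{4.8}
$$

As in Lemma 4.1, $W=\Phi_a^T\Phi_a-I$ satisfies $\|WG_a+G_a^TW\|\le4\kappa^{-4}\eta$. The integral in (4.6) bounds the inverse of this Lyapunov operator, so $\|W\|\le C/\kappa$. Hence $\Phi=\Phi_a+E$ has singular values in $[0.8,1.2]$, and the map

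$$
\mathcal F(E,b)=(\mathcal S^{-1}Z,\ \Phi^Tu-c)
$$

is well defined and continuous on $\Omega$.

*The measure $\rho$.* Let $R=s(s+B)^{-1}$. Both $R$ and $I-R$ are contractions, and the row bound on $\Phi_a$ gives $\|(I-R)\Phi_a\|\lesssim n^{-1/6}$. So $\phi^TR\phi\ge\|\phi\|^2/2$ for $\phi\in V$.

Put $x=(s+B')^{-1}Pu$ and $y=(s+B)^{-1}u$. Then $x=y+R\phi$ for some $\phi\in V$. Since $\phi^Tx=0$, we get $\|\phi\|\le2\|y\|$ and $\|x\|\le3\|y\|$. This is the last bound in (4.5). Together with (4.3) it gives

$$
\int|g_j(\omega)|\frac{\eta\,d\rho(\omega)}{\eta^2+\omega^2}\lesssim\frac{s^2}\eta+\frac\eta s\lesssim n^{-1/3}.
$$

Let $X=(\eta+B')^{-1}Z$. Since $\rho$ and the $g_j$ are even, we conclude that

$$
\|X\|_F\lesssim n^{-1/6},\qquad\|u^TX\|\lesssim\sqrt\eta\,n^{-1/3},\qquad\|Z^TX\|_F\lesssim\eta\,n^{-1/3}.\tag{4.9}
$$

*The fixed point.* Suppose that $(E,b)=\tau\mathcal F(E,b)$ with $0\le\tau\le1$. Then $\mathcal S\Phi=uc^T+\tau Z$. As $\Phi^TX=0$, we have $\Phi^TBX=-(uc^T+\tau Z)^TX$, and so $\|(I-P)BX\|_F\lesssim\eta n^{-1/3}$. Now

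$$
Z=\mathcal SX+Y,\qquad Y=X(\eta-G_a)-(I-P)BX,\qquad\|Y\|_F\lesssim\eta\,n^{-1/6}.
$$

Thus $E=\tau(X+\mathcal S^{-1}Y)$. By (4.7) and (4.9), $\|E\|_F\lesssim n^{-1/6}$ and $\|u^TE\|\lesssim\sqrt\eta\,n^{-1/6}$. With (4.8), this places $(E,b)$ in the interior of $\Omega$.

By homotopy invariance of the Brouwer degree, $\mathcal F$ has a fixed point. It solves (4.4). $\square$

### 4.3. Separation of the frequencies

**Lemma 4.3.** *The solution in Lemma 4.2 has $\omega_{k+1}-\omega_k>h$ for all $k$.*

*Proof.* Let $\omega=\tan\vartheta\ge0$, and let $\vartheta_p$ be a grid angle nearest to $\vartheta$. If $(B-i\omega)x=y$, then

$$
\sum_{l\ne p}u(l)|x(l)|=\frac{\cos\vartheta}{\sqrt n}\sum_{l\ne p}\frac{|y(l)|}{|\sin(\vartheta_l-\vartheta)|}\le C\sqrt n\cos\vartheta\,[y],\qquad[y]:=\sum_{l\ne p}\frac{|y(l)|}{|l-p|_n},\tag{4.10}
$$

where $|\cdot|_n$ is distance modulo $n$. We have $[y]\le C\|y\|$. If $\omega\ge s$, then $p\ge n^{1/3}/4$, and (4.5) and the Cauchy–Schwarz inequality give $[\Phi\beta]\lesssim n^{-1/6}\|\beta\|$.

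Let $x$ be a unit vector with $B'x=i\omega x$, and put $\alpha=u^Tx$. By (4.4),

$$
(B-i\omega)x=-\alpha\,\Phi(c+d),\qquad d_j=c_jg_j(\omega).
$$

If $\omega\ge s$, then (4.10) gives $|\alpha|\le u(p)+|\alpha|/2$. Since $\cos\vartheta\le3\cos\vartheta_p$, it follows that $|\alpha|\,\|d\|\lesssim1/(n\cos\vartheta)$. If $\omega\le2s$, then $|\alpha|^2\le\rho([-2s,2s])\le Cs$, and (4.3) gives $|\alpha|\,\|d\|\lesssim n^{-3/2}$.

Now suppose that $\omega=\omega_k$ and $\omega_{k+1}\le\omega+h$. Take orthonormal eigenvectors $x_1,x_2$ for these frequencies, and a unit vector $x$ in their span with $u^Tx=0$. The terms containing $c$ cancel, so

$$
(B-i\omega)x=\Phi\beta+y_0,\qquad\|\beta\|\le|\alpha_1|\|d_1\|+|\alpha_2|\|d_2\|,\qquad\|y_0\|\le h .
$$

Using $u(l)\ge n^{-1/2}$, $u^Tx=0$, and (4.10), we obtain

$$
1\le2\sqrt n\sum_{l\ne p}u(l)|x(l)|\le Cn\cos\vartheta\,([\Phi\beta]+h).
$$

The right side is $\lesssim n^{-1/6}$ if $\omega\ge s$, and $\lesssim n^{-1/2}$ if $\omega<s$. This is a contradiction. $\square$

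Lemmas 4.1–4.3 prove Theorem 1.2.

## 5. Hankel matrices with approximately prescribed eigenvalues

We now prove Theorem 1.1(b) and (c). We may assume that $\epsilon$ is less than a small absolute constant, since otherwise $H=0$ will do. As $\Delta\ge1$, the hypotheses make $n$ larger than a high power of $L$.

### 5.1. Rounding a list

First we reduce to lists of the form considered in Section 4.

**Lemma 5.1.** *If $\Delta(\Lambda)\le n^2$, then $\Lambda$ is within $4\epsilon$ of a list $\Lambda_0\cup M\cup(-M)$ in $[-1,1]$ such that $\Lambda_0$ is $1/(CL^2)$-separated and $\Pi(\Lambda_0)\le L^C\Delta(\Lambda)$.*

*Proof.* Let $\varphi\ge0$ be smooth and even, with support in $[-\epsilon,\epsilon]$, integral $1$, and $\|\varphi''\|_1\le C\epsilon^{-2}$. Put

$$
\nu(t)=\sum_j\big(\varphi(t-\lambda_j)-\varphi(t+\lambda_j)\big),\qquad F(x,y)=-\int\log|x+iy-t|\,\nu(t)\,dt .
$$

Then $F$ is the convolution in $x$ of $\log|f_\Lambda|$ with $\varphi$. Since $|f_\Lambda(-\bar\zeta)|=1/|f_\Lambda(\zeta)|$, we have $|\log|f_\Lambda||\le\log(\Delta/y^2)$ for $0<y\le1$. By harmonicity,

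$$
|F_{yy}|=|F_{xx}|\le C\epsilon^{-2}\log(n/y).
$$

For each $x$, the mean value theorem gives $|F_y|\le C\log n$ at some $y\in[1/2,1]$. Integrating, we get $|F_y|\le CL^2$ for $0<y\le1$. As $F_y(x,0+)=-\pi\nu(x)$, comparison with $y=L^{-2}$ yields

$$
|\nu|\le CL^2,\qquad|F(x,0)|\le\log\Delta+C\log L.\tag{5.1}
$$

Let $N(t)=\sum_j\int_{-\infty}^t\varphi(x-\lambda_j)\,dx$ and $h=L^{-2}$. Place $\lfloor N((k+1)h)\rfloor-\lfloor N(kh)\rfloor$ points in each cell $(kh,(k+1)h)$. Any such list is within $\epsilon+h$ of $\Lambda$.

By (5.1), the counts in a cell and in its mirror image differ by at most an absolute constant $C_0\in\mathbb N$. Form as many pairs $\pm\mu$ as possible from the two cells, and put the surplus at distinct multiples of $\delta=h/(C_0+1)$. Let $\Lambda_0$ consist of the surplus points.

Let $\nu_0$ have mass $1$ at each point of $\Lambda_0$ and mass $-1$ at each point of $-\Lambda_0$. The distribution functions of $\nu_0$ and $\nu$ differ by at most $C$, and they agree outside $[-2,2]$. With $\ell(t)=\log\max(|t|,\delta)$, integration by parts gives, for $\lambda_j\in\Lambda_0$,

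$$
\log p_j\le-(\ell*\nu_0)(\lambda_j)\le-(\ell*\nu)(\lambda_j)+C\log L\le F(\lambda_j,0)+2\delta\|\nu\|_\infty+C\log L .
$$

Now use (5.1). Finally, divide the list by $1+2\epsilon$, which leaves $\Pi$ unchanged. $\square$

By the pigeonhole principle in case (b), and by hypothesis in case (c), a further change of size $C\epsilon$ makes at least $\epsilon n/8$ entries of $M$ equal to one number $t$. In case (c) we take $t=0$.

Sort $\Lambda_0$ and deal it cyclically into $q$ sublists, where $q=2$ in case (b) and $q=4$ in case (c). The function $\log|(\lambda_j+x)/(\lambda_j-x)|$ is monotone on each of three intervals, and its modulus is at most $\log(2/\delta)$ at the other points of $\Lambda_0$. So its sum over a sublist differs from $1/q$ of the full sum by at most $C\log L$. Every sublist $\Lambda'$ therefore satisfies

$$
\Pi(\Lambda')^2\le L^C\Delta(\Lambda)^{2/q}.\tag{5.2}
$$

### 5.2. One sublist

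Let $Q=Q_{\pm1}$. Apply Theorem 3.1 to a sublist, and multiply $c$ by a negative power of $L$ so that $\|G\|,\|c\|^2\le\epsilon^6$. By (5.2) and the hypothesis on $\Delta$, the resolvent bound is then $K\le n/L^2$. Lemma 3.2 gives $\|T^{\lfloor n/2\rfloor}\|\le\epsilon^3$.

Put $b=2(I+G^T)^{-1}c$. From (3.2),

$$
T^TT+bb^T=I,\qquad TD=DT^T,\qquad\|T-I\|\le2\epsilon^6,\qquad\|b\|\le2\epsilon^3 .
$$

Let $\Phi$ have the rows $b^TT^j$, $0\le j<n$. Then $\Phi D\Phi^T$ is Hankel. The last $\lceil n/2\rceil$ rows of $\Phi$ form a block of norm at most $\epsilon^3$. Also $Q^T\Phi$ and $\Phi T$ differ only in their last row. Hence

$$
\|\Phi^T\Phi-I\|\le\epsilon^3,\qquad\|(I-Q)\Phi\|\le C\epsilon^3.\tag{5.3}
$$

In case (b) we must also fill the orthogonal complement of the range of $\Phi$. We use the standard inner function associated with $T$. Complete $\binom{T}{b^T}$ to an orthogonal matrix by a column $\binom{b'}{d}$ with $d\ge0$. Let $\Theta$ be the $n\times n$ lower triangular Toeplitz matrix with symbol

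$$
\theta(z)=d+z\,b^T(I-zT)^{-1}b'.
$$

The recursion $x_{j+1}=Tx_j+b'a_j$, $y_j=b^Tx_j+da_j$ defines an orthogonal map $(x_0,a)\mapsto(x_n,y)$ with $y=\Phi x_0+\Theta a$. Thus $\Theta\Theta^T=I-\Phi\Phi^T$, and $|\theta|\le1$ on the unit circle.

We have $\|b'\|=\|b\|$ and $1-d\le\|b\|^2$. Treating $|1-z|\le4\epsilon^6$ and $|1-z|>4\epsilon^6$ separately gives $|(1-z)(\theta(z)-1)|\le C\epsilon^6$ on the circle. The corner entry of $Q$ contributes only $\|(\Theta-I)e_1\|\le\sqrt{2(1-d)}$. Therefore

$$
\|(\Theta-I)(I-Q)\|\le C\epsilon^3.\tag{5.4}
$$

Replacing $(T,b')$ by $(-T,-b')$ preserves all of these properties, with $I+Q$ in place of $I-Q$. We make this replacement for the second and fourth sublists, and write $\Phi_k,\Theta_k$ for the matrices of sublist $k$.

### 5.3. Assembling the matrix

For an eigenvalue $e^{i\vartheta}$ of $Q$ with $\epsilon/4\le\vartheta\le\pi-\epsilon/4$, define

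$$
\psi^+_j=\sqrt{2/n}\,\cos\vartheta\big(j-\tfrac{n-1}2\big),\qquad\psi^-_j=\sqrt{2/n}\,\sin\vartheta\big(j-\tfrac{n-1}2\big),\qquad0\le j<n .
$$

These vectors are orthonormal, $J\psi^\pm=\pm\psi^\pm$, and $\psi^+\psi^{+T}-\psi^-\psi^{-T}$ is Hankel. There are at least $n/2-\epsilon n/8$ such angles. Assign a different one to each $\mu_k\ne t$, collect the vectors in matrices $\Psi_\pm$, and set

$$
H_M=\sum_k(\mu_k-t)\big(\psi_k^+\psi_k^{+T}-\psi_k^-\psi_k^{-T}\big).
$$

On the span of these vectors, $I\pm Q$ have inverses of norm at most $C/\epsilon$. From now on $D$ is the diagonal matrix of all of $\Lambda_0$, ordered by sublist.

*Proof of Theorem 1.1(c).* Let $\Phi=[\Phi_1,\Phi_2,J\Phi_3,J\Phi_4]$. Then $H=\Phi D\Phi^T+H_M$ is Hankel. The columns of $[\Phi,\Psi_+,\Psi_-]$ are orthonormal up to an error $C\epsilon^2$ in norm. Indeed, blocks concentrated on different parts of the spectrum of $Q$ are nearly orthogonal by (5.3), and the remaining pairs are concentrated on opposite halves of the coordinates. So $H$ is within $C\epsilon^2$ of a symmetric matrix with spectrum $\Lambda_0\cup M\cup(-M)$, and Weyl's inequality completes the proof. $\square$

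*Proof of Theorem 1.1(b).* Let $\Phi=[\Phi_1,\Phi_2]$ and $U=\Theta_1\Theta_2J$. Then $U$ is Hankel, and so is

$$
H=\Phi D\Phi^T+tU+H_M .
$$

We have $U^2=I-\hat\Phi\hat\Phi^T$ with $\hat\Phi=[\Phi_1,\Theta_1\Phi_2]$. By (5.3) and (5.4),

$$
\|\Phi^T\Phi-I\|+\|\hat\Phi-\Phi\|+\|U\Psi_\pm\mp\Psi_\pm\|\le C\epsilon^2.\tag{5.5}
$$

Thus $U$ has norm at most $C\epsilon$ on the range of $\hat\Phi$, and eigenvalues $\pm1$ on its orthogonal complement, which has even dimension $n-r$.

The matrix $JUJ$ vanishes below its antidiagonal, so padding it with zeros gives an infinite Hankel matrix. By the result of [8] quoted in Section 1, the multiplicities of $1$ and $-1$ differ by at most one. By parity they are equal.

By (5.5), changes of size $C\epsilon^2$ turn $\Phi$ into an orthonormal basis of the range of $\hat\Phi$, and $\Psi_\pm$ into orthonormal systems in $\ker(U\mp I)$. Hence $H$ is within $C\epsilon$ of a symmetric matrix with spectrum $\Lambda_0\cup M\cup(-M)$. $\square$

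## 6. The signature of nearly orthogonal Hankel matrices

Case (c) placed the unpaired eigenvalues in two corners of the matrix, while case (b) used only one. We now show that the resulting loss cannot be avoided. Write $\operatorname{sig}H$ for the number of positive eigenvalues minus the number of negative ones.

**Theorem 6.1.** *Let $\gamma>0$, and let $\epsilon>0$ be small enough in terms of $\gamma$. Every real $n\times n$ Hankel matrix with $\|H^2-I\|\le\epsilon$ satisfies*

$$
|\operatorname{sig}H|\le(1+\gamma)\frac{\log n}{\log(1/\epsilon)}+C .
$$

An orthogonal Toeplitz matrix is circulant or skew-circulant; see [4]. We prove an approximate form of this alternative at every scale, and then count how often it switches. Testing on normalized reproducing kernels follows Zheng's treatment of products of Hankel operators [13].

*Proof.* Let $Q_\pm=Q_{\pm1}$, and write $Q_\pm H-HQ_\pm^T=e_1w_\pm^T-w_\pm e_1^T$. For real $|z|\le1-1/n$ put

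$$
\xi=\log\frac{1+z}{1-z},\qquad U_\pm=(Q_\pm-z)(I-zQ_\pm)^{-1},\qquad K_\pm=\sqrt{1-z^2}\,(I-zQ_\pm)^{-1}.
$$

Then $|\xi|\le\log2n$. Both vectors $K_\pm e_1$ are parallel to the unit vector $k\propto(1,z,\dots,z^{n-1})^T$, and $1/3\le\|K_\pm e_1\|^2\le3$. The orthogonal matrices $U_\pm$ differ by a rank one matrix with range spanned by $k$, so $U_-=(I-2kk^T)U_+$. Moreover,

$$
E_\pm:=U_\pm H-HU_\pm^T=K_\pm(e_1w_\pm^T-w_\pm e_1^T)K_\pm^T=ky_\pm^T-y_\pm k^T,
$$

where $y_\pm\perp k$ and

$$
\omega_\pm(\xi):=\|y_\pm\|=\|K_\pm e_1\|\min_\alpha\|K_\pm(w_\pm-\alpha e_1)\| .
$$

For fixed $x$, the quantity $\|K_\pm x\|^2$ is the Poisson integral of a positive measure. Harnack's inequality gives

$$
\omega_\pm(\xi')\le3e^{|\xi-\xi'|/2}\omega_\pm(\xi).\tag{6.1}
$$

*One of $\omega_\pm$ is small.* Let $P=I-kk^T$ and $S=PU_+=PU_-$. Then $SH=PHU_\pm^T-y_\pm k^T$. Applying both versions to $k$ shows that $2PHU_+^Tk=y_+-y_-$. Expanding $(SH)(SH)^T$ now gives

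$$
S(H^2-I)S^T-P(H^2-I)P=\tfrac12(y_+y_-^T+y_-y_+^T).
$$

The right side has norm at least $\omega_+\omega_-/2$. Hence

$$
\omega_+\omega_-\le4\epsilon.\tag{6.2}
$$

*Counting the signature.* Let $\Sigma=\operatorname{sgn}(H)$ and $F_\pm(\xi)=\frac12\operatorname{tr}(\Sigma U_\pm)$. Then $|F_+-F_-|\le1$. We have

$$
\operatorname{tr}U_\pm=-nz\pm\frac{n(1-z^2)z^{n-1}}{1\mp z^n}.
$$

So $\operatorname{tr}(I+U_\pm)\le C$ at the right endpoint, and $\operatorname{tr}(I-U_\pm)\le C$ at the left. These matrices have positive semidefinite symmetric parts. Therefore $F_\pm$ is within $C$ of $\frac12\operatorname{sig}H$ at the left endpoint, and of $-\frac12\operatorname{sig}H$ at the right.

Drop the subscripts and put $A=U-U^T$. From $dU/d\xi=(U^2-I)/2$ we get

$$
F'=\tfrac1{16}\operatorname{tr}\big((\Sigma A+A\Sigma)A\big).
$$

The matrix $AH+HA=E+U^TEU$ has trace norm at most $4\omega$. The compressions of $A$ to the positive and negative eigenspaces of $H$ solve Lyapunov equations with coefficient $|H|\ge1/2$, so their trace norms are also at most $4\omega$. Only these compressions enter $\Sigma A+A\Sigma$. Thus $|F_\pm'|\le C\omega_\pm$.

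Let $\beta=(\log(1/\epsilon))^{-2}$. Start at the left endpoint with a sign for which $\omega_\pm<\beta$, as (6.2) allows. Move right, and switch sign whenever the current $\omega_\pm$ reaches $\beta$. By (6.1) and (6.2), consecutive switches are at least $2\log(\beta^2/(12\epsilon))$ apart. Each switch changes the current $F_\pm$ by at most $1$. Hence

$$
|\operatorname{sig}H|\le C+\frac{\log2n}{\log(\beta^2/(12\epsilon))}+C\beta\log2n,
$$

which gives the result for small $\epsilon$. $\square$

*Proof of Theorem 1.1(d).* Fix a small $\epsilon_0$. Choose $r\equiv n\pmod 2$ with $r=(1+\gamma/2)\log n/\log(1/\epsilon_0)+\mathcal O(1)$. Let $\Lambda$ consist of $1-j\epsilon_0/r$ for $1\le j\le r$, and of $(n-r)/2$ pairs $\pm1$.

The distances from $x+iy$ to the unpaired entries, in increasing order, are at least $y$ and then at least $j\epsilon_0/(2r)$ for $1\le j<r$. So

$$
\Delta(\Lambda)\le3\prod_{j<r}\frac{5r}{j\epsilon_0}\le3(5e/\epsilon_0)^r\le n^{1+\gamma}
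$$

for large $n$. A Hankel matrix whose spectrum is within $\epsilon_0$ of $\Lambda$ would have signature $r$ and $\|H^2-I\|\le4\epsilon_0$. This contradicts Theorem 6.1, applied with $\gamma/4$. $\square$

If $1+\gamma/2$ is replaced by $1-\gamma/2$, the same lists satisfy the hypothesis of Theorem 1.1(b) for large $n$. So the leading constant in Theorem 6.1 is sharp.

We have not found a criterion for lists with few small entries and imbalance between $n$ and $n^2$. We also do not know the best exponent in Theorem 1.2.
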